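\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\def\bN{\mathbb{N}}
\def\bZ{\mathbb{Z}}
\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\sym{\mathrm{sym}}
\def\var{\mathrm{var}}
\def\eps{\varepsilon}
\def\bmu{\bar\mu}
\def\op{{\oplus}}
\def\1{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\baselineskip=15pt

\title{Mutual pressure of singular potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mutual pressure of Hiai and Miyamoto is extended, by means of i.i.d.\ micro-states,
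to measurable potentials of any number of variables, which may be unbounded and may take
the value $-\infty$. We give a necessary and sufficient condition for it to exist almost
surely as a finite limit, and we identify the limit. When the pressure and the marginal
entropies are finite, the inequality between pressure and mutual pressure persists. Under
a covering condition, it is an equality exactly when the marginals are those of the Gibbs
measure and the potential has at most two independent real additive conservation laws.
\end{abstract}

\maketitle

\section*{Introduction}

The Gibbs variational principle makes pressure dual to entropy. Hiai and Miyamoto
\cite{HM} found a quantity that is dual in the same sense to mutual information, using the
permutation micro-states of Hiai and Petz \cite{HP}. Let $\mu_1,\dots,\mu_n$ be probability
measures on $[-R,R]$, and let $\xi_{i1},\dots,\xi_{iN}$ be points whose empirical
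distribution tends to $\mu_i$. For a continuous function $h$ on $[-R,R]^n$ put
$$
Z_N(h):=\frac1{(N!)^n}\sum_{\sigma_1,\dots,\sigma_n\in S_N}
\exp\sum_{t=1}^Nh(\xi_{1\sigma_1(t)},\dots,\xi_{n\sigma_n(t)}).
$$
The mutual pressure $P_\sym(h:\mu_1,\dots,\mu_n)$ is the upper limit of
$\frac1N\log Z_N(h)$. The main result of \cite{HM}, Theorem 3.2, compares it with the
pressure $P(h)=\log\int e^h\,dx$ and the Boltzmann-Gibbs entropies $H(\mu_i)$:
\begin{equation}\label{F-0.1}
P(h)\ge P_\sym(h:\mu_1,\dots,\mu_n)+\sum_{i=1}^nH(\mu_i),
\end{equation}
with equality if and only if the $\mu_i$ are the marginals of the Gibbs measure of $h$.

More is now known for regular potentials. For continuous $h$, the large deviation principle
for random permutations (\cite{Tra,Mu}, and \cite{AJ} for several permutations) identifies
the mutual pressure with the value of an entropic optimal transport problem. For bounded
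$h$, Barvinok and Samorodnitsky \cite{BS} estimate $Z_N(h)$ within a polynomial factor. For
$n=2$, Bochi, Iommi and Ponce \cite{BIP} proved almost sure convergence for bounded
measurable $h$ along ergodic samples, and they list the multidimensional case among the
directions for further work; see also \cite{BN}. Again for $n=2$, continuous costs of
polynomial growth are studied in \cite{HLP}, and the constant term of $\log Z_N(h)$ for
continuous potentials on a square is found in \cite{Tri,DLP}.

In this paper $n\ge2$ is arbitrary, the phase spaces are arbitrary probability spaces, and
$h$ is any measurable function with values in $[-\infty,\infty)$. Thus every probability
density is a Gibbs density. Since such an $h$ cannot be evaluated meaningfully along all
approximating sequences, we take the $\xi_{ij}$ to be independent samples from $\mu_i$. For
continuous $h$ this gives the quantity of \cite{HM}.

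Let $E:=\{h>-\infty\}$, and call a function \emph{additive} if it has the form
$f_1(x_1)+\dots+f_n(x_n)$. Three things govern $Z_N(h)$. The \emph{covering condition} (C)
concerns the least $k$ for which a random point can be completed, from the first $k$ samples
of the other variables, to an $n$-tuple with $h\ge-k$. It asks that this $k$ have finite
expectation. The \emph{space condition} (S) asks that an integrable additive function of
mean zero which is nonpositive on $E$ vanish on $E$. Finally, we show that under (C) the
conservation laws of $E$ are described by a finitely generated abelian group $\Gamma(h)$.
Its rank $d(h)$ is the dimension of the space of additive functions vanishing on $E$.

Under (C) and (S) we prove that
$$
P_\sym(h:\mu_1,\dots,\mu_n)=
\begin{cases}
\sup_\mu\{\mu(h)-S(\mu\,\|\,\mu_1\otimes\dots\otimes\mu_n)\}&\text{if $d(h)\le2$},\\
-\infty&\text{if $d(h)\ge3$},
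\end{cases}
$$
where $\mu$ runs over the couplings of $\mu_1,\dots,\mu_n$ for which the relative entropy and
$\mu(h^-)$ are finite (Theorem \ref{T-5.3}). With no prior assumption on $h$, the sequence
$\frac1N\log Z_N(h)$ has a finite limit almost surely if and only if (C) and (S) hold,
$\Gamma(h)=0$ and this supremum is finite (Theorem \ref{T-5.4}).

These results give the following form of the Hiai-Miyamoto theorem, for finite $P(h)$ and
$H(\mu_i)$ (Theorem \ref{T-6.1}). Inequality \eqref{F-0.1} always holds. Under (C), equality
holds if and only if the $\mu_i$ are the Gibbs marginals \emph{and} $d(h)\le2$. Equality holds
with the lower limit in place of the upper limit if and only if the $\mu_i$ are the Gibbs
marginals, (C) holds and $\Gamma(h)=0$. When (C) or (S) fails, we bound $P_\sym$ from above
and show that there is no finite limit, but we do not compute $P_\sym$ in general.

If $h$ takes only the values $0$ and $-\infty$, then $(N!)^{n-1}Z_N(h)$ counts the perfect
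matchings of an $n$-partite hypergraph. For $n\ge3$ neither Hall's theorem nor the van der
Waerden inequality is available. The division of the obstructions into space, divisibility
and covering is known from dense hypergraphs; see Keevash and Mycroft \cite{KM} and Lang
\cite{La}. We use the absorbing method \cite{RRS} in its lattice form \cite{Ha}, and a
weighted random greedy process as in \cite{CK,KSW}. Our upper bound adapts the random
ordering argument of Radhakrishnan \cite{Ra}. The additional difficulty here is that (C)
gives no linear minimum degree and no bound on the weights. We deal with it by a recursive
repair of permutations, whose cost in entropy and in energy is controlled by the
expectation in (C).

\section{Preliminaries on potentials and micro-states}

Fix $n\ge2$ and probability spaces $(\cX_i,\mu_i)$, $1\le i\le n$. Their product is
$(\cX,\bmu)$, and the product with the $i$th factor omitted is $(\cX_{-i},\mu_{-i})$.
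Relations between functions on these spaces are understood almost everywhere. A
\emph{coupling} is a probability measure on $\cX$ with marginals $\mu_1,\dots,\mu_n$, and
$S(\cdot\,\|\,\cdot)$ is the relative entropy. For $f=(f_1,\dots,f_n)$ we put
$\op f(x_1,\dots,x_n):=\sum_if_i(x_i)$ and $\|f\|:=\sum_i\mu_i(|f_i|)$. Let $L_0$ be the
Banach space of all real $f$ with $\|f\|<\infty$ and $\mu_i(f_i)=0$ for each $i$.

A \emph{potential} is a measurable function $h:\cX\to[-\infty,\infty)$. We put
$E:=\{h>-\infty\}$ and $E^K:=\{|h|\le K\}$. For $x\in\cX_i$ and $y\in\cX_{-i}$ we write
$(x,y)$ for the corresponding element of $\cX$, and $E_x,E^K_x\subset\cX_{-i}$ for the
sections at $x$.

Let $[N]:=\{1,\dots,N\}$. A pair $(i,j)\in[n]\times[N]$ is a \emph{point} in \emph{row} $i$.
An element $u\in[N]^n$ is a \emph{column}, identified with the set of points $(i,u_i)$. An
element $\sigma\in S_N^n$ is a \emph{table}, whose column at \emph{position} $t$ is
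$\sigma(t):=(\sigma_1(t),\dots,\sigma_n(t))$. An \emph{array} is a function
$a:[N]^n\to[0,\infty)$, and
$$
Z(a):=\frac1{(N!)^n}\sum_{\sigma\in S_N^n}\prod_{t=1}^Na(\sigma(t)).
$$
The mean of a function on a finite set is denoted by $\av{\cdot}$. The \emph{marginal}
$a^{(i)}(j)$ is the mean of $a$ over the columns containing $(i,j)$. A sequence of
nonnegative functions $a_N$ on finite sets is \emph{uniformly integrable} if
$\limsup_N\av{(a_N-L)^+}\to0$ as $L\to\infty$.

\begin{definition}\label{D-1.1}
Let $\xi_{ij}$, $1\le i\le n$, $j\in\bN$, be independent, with $\xi_{ij}$ of law $\mu_i$.
Put $\xi_u:=(\xi_{1u_1},\dots,\xi_{nu_n})$, and let $Z_N(h):=Z(a)$ for the array
$a(u)=e^{h(\xi_u)}$, $u\in[N]^n$. The \emph{mutual pressure} and the \emph{lower mutual
pressure} of $h$ with respect to $(\mu_1,\dots,\mu_n)$ are
$$
P_\sym(h):=\limsup_{N\to\infty}\frac1N\log Z_N(h),\qquad
\underline P_\sym(h):=\liminf_{N\to\infty}\frac1N\log Z_N(h).
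$$
\end{definition}

Both are almost surely constant by the Hewitt-Savage law. On $[-R,R]$, or on a finite set,
the sorted samples almost surely form an approximating sequence in the sense of \cite{HM}.
So $P_\sym(h)$ extends Definitions 2.1 and 4.3 of that paper. Note that
\begin{equation}\label{F-1.1}
Z_N(h+\op f)=Z_N(h)\exp\sum_{i=1}^n\sum_{j=1}^Nf_i(\xi_{ij}).
\end{equation}

Let $\cF_N$ be the $\sigma$-field of events invariant under separate permutations of the
first $N$ samples of each row. Conditional expectation given $\cF_N$ is the average over
these permutations. By reverse martingale convergence and the Hewitt-Savage law,
\begin{equation}\label{F-1.2}
\bE[Y\,|\,\cF_N]\longrightarrow\bE Y\quad\text{almost surely}
\end{equation}
for every integrable function $Y$ of the samples.

\begin{lemma}\label{L-1.2}
Let $0\le F\in L^1(\bmu)$ and $F_N(u):=F(\xi_u)$, $u\in[N]^n$. Almost surely,
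$\av{F_N}\to\bmu(F)$ and $(F_N)$ is uniformly integrable. If $F\bmu$ is a coupling, then also
$\av{|F_N^{(i)}-1|}\to0$ almost surely for each $i$.
\end{lemma}

\begin{proof}
The first two assertions follow from \eqref{F-1.2} applied to $F$ and $(F-L)^+$ at
$\xi_{(1,\dots,1)}$. For any $F\in L^1(\bmu)$ consider
$$
\limsup_{N\to\infty}\frac1N\sum_{j=1}^N\bigl|F_N^{(i)}(j)-\mu_{-i}(F(\xi_{ij},\cdot))\bigr|.
$$
This is subadditive in $F$ and almost surely at most $2\bmu(|F|)$. By the strong law it
vanishes for linear combinations of indicators of rectangles. These are dense in
$L^1(\bmu)$, so it vanishes for each $F$.
\end{proof}

\begin{definition}\label{D-1.3}
For $x\in\cX_i$ let $T_i(x)\in\bN\cup\{\infty\}$ be the least $k$ such that $h(x,y)\ge-k$ for
some $y\in\prod_{l\ne i}\{\xi_{l1},\dots,\xi_{lk}\}$. We consider two conditions on $h$:
\begin{itemize}
\item[(C)] $\int\bE T_i(x)\,d\mu_i(x)<\infty$ for each $i$;
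\item[(S)] if $f\in L_0$ and $\op f\le0$ on $E$, then $\op f=0$ on $E$.
\end{itemize}
\end{definition}

Condition (C) implies that $\mu_{-i}(E_x)>0$ for almost every $x\in\cX_i$. If (S) holds as
well, then by centering the $f_i$ we see that, for $\|f\|<\infty$,
\begin{equation}\label{F-1.3}
\bmu(\op f)\ge0\text{ and }\op f\le0\text{ on }E
\quad\Longrightarrow\quad\bmu(\op f)=0\text{ and }\op f=0\text{ on }E.
\end{equation}
We shall use (C) in the following forms.

\begin{lemma}\label{L-1.4}
Condition {\rm(C)} holds if and only if there are integrable functions $q_i:\cX_i\to\bN$ with
$\bP(T_i(x)\le q_i(x))\ge1/2$ for almost every $x$. In this case:
\begin{itemize}
\item[(1)] There are probability kernels $\pi_i(x,\cdot)$ from $\cX_i$ to $\cX_{-i}$ such
that, for almost every $x$, the measure $\pi_i(x,\cdot)$ is carried by
$\{h(x,\cdot)\ge-q_i(x)\}$, is at most $2q_i(x)^{n-1}\mu_{-i}$, and has $l$th marginal at most
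$2q_i(x)\mu_l$ for $l\ne i$.
\item[(2)] If $k\ge0$ and $\|f\|<\infty$, then $h\wedge k+\op f$ satisfies {\rm(C)}.
\end{itemize}
\end{lemma}

\begin{proof}
Given (C), take $q_i(x)=\lceil2\bE T_i(x)\rceil$. Conversely, disjoint groups of samples give
independent trials, so $\bP(T_i(x)>mq_i(x))\le2^{-m}$ and $\bE T_i(x)\le2q_i(x)$.

Write $q=q_i(x)$. Given $T_i(x)\le q$, consider the first $y$, in the lexicographic order of
indices in $[q]^{n-1}$, with $h(x,y)\ge-q$. Let $\pi_i(x,\cdot)$ be its conditional law. The
bounds in (1) are union bounds. For (2), with probability at least $3/4$ the first $2q$
samples of the other rows give a $y$ with $h(x,y)\ge-q$. With probability at least $3/4$ we
also have $\sum_{l\ne i}\sum_{j\le2q}|f_l(\xi_{lj})|\le8q\|f\|$. Hence
$\lceil2q_i+8q_i\|f\|+|f_i|\rceil$ serves as $q_i$ for the new potential.
\end{proof}

\section{Conservation laws}

Throughout this section $h$ satisfies (C). Up to a null set, each $\cX_i$ has a countable
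partition into sets $A$ of positive measure, called \emph{cells}, with integers $k_A$ such
that
\begin{equation}\label{F-2.1}
\mu_{-i}\bigl(E_x^{k_A}\cap E_{x'}^{k_A}\bigr)\ge\frac1{2k_A}\qquad\text{for all $x,x'\in A$}.
\end{equation}
Indeed, first divide $\cX_i$ according to the least $k$ with $\mu_{-i}(E_x^k)\ge1/k$. The set
$E^k$ belongs to a product of countably generated $\sigma$-fields, so the measurable map
$x\mapsto\1_{E_x^k}\in L^1(\mu_{-i})$ has separable range. Subdivide into countably many
measurable sets whose images have diameter at most $1/k$, and discard the null ones.

A \emph{box} is a product $A_1\times\dots\times A_n$ of cells. It is \emph{active} if it meets
$E$ in a set of positive measure.

\begin{definition}\label{D-2.1}
Let $G$ be the abelian group with a generator $[A]$ for each cell $A$ of each $\cX_i$, and a
relation $[A_1]+\dots+[A_n]=0$ for each active box. The \emph{charge} of $x\in A\subset\cX_i$
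is $c_i(x):=[A]$. Thus $\op c=0$ on $E$. Let $\Gamma(h)$ be the subgroup generated by the
values of $\op c$ on all boxes, and let $d(h)$ be its rank. The total charge
$$
W_N:=\sum_{j=1}^N\sum_{i=1}^nc_i(\xi_{ij})
$$
is a random walk on $\Gamma(h)$. We put $\cN:=\{N\in\bN:W_N=0\}$.
\end{definition}

Although there may be infinitely many cells, (C) makes this group small.

\begin{lemma}\label{L-2.2}
\begin{itemize}
\item[(1)] Let $f_1,\dots,f_n$ be measurable, with values in $\bR$ or in a countable abelian
group. If $\op f=0$ on $E$, then $f_i=\phi\circ c_i$ for all $i$, for a homomorphism $\phi$
defined on $G$.
\item[(2)] The group $G$ is finitely generated.
\item[(3)] In the real case of {\rm(1)}, each $f_i$ is square integrable.
\end{itemize}
\end{lemma}

\begin{proof}
(1)\enspace For $x\in\cX_i$ outside a null set, $f_i(x)=-\sum_{l\ne i}f_l(y_l)$ for almost
all $y\in E_x$. By \eqref{F-2.1}, $f_i$ is almost everywhere constant on each cell. These
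constants satisfy the relations of $G$.

For (2) and (3), let $B_l\subset\cX_l$ have measure at most $s>0$ for every $l$. By Lemma
\ref{L-1.4}\,(1), for almost every $x\in\cX_i$ with $q_i(x)\le1/(2ns)$, the set of $y\in E_x$
with $y_l\notin B_l$ for all $l\ne i$ has positive measure. Since $q_i$ is integrable, there
is an $s_0>0$ such that
$$
\mu_i\bigl(q_i>1/(2ns)\bigr)\le n^{-3}s\qquad\text{for $0<s\le s_0$ and all $i$}.
$$

(2)\enspace Choose finitely many cells covering each $\cX_i$ up to measure $s_0$, and let
$G'$ be the subgroup they generate. Put $B_l:=\{c_l\notin G'\}$ and
$s:=\max_l\mu_l(B_l)\le s_0$. If $s>0$, the preceding paragraph and the relation $\op c=0$ on
$E$ give $s\le n^{-3}s$, which is absurd. So $s=0$ and $G'=G$.

(3)\enspace Put $s(t):=\max_l\mu_l(|f_l|>t)$. The same argument gives $s(nt)\le n^{-3}s(t)$
whenever $s(t)\le s_0$. Hence $s(t)=O(t^{-3})$.
\end{proof}

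By (1), the charges obtained from two systems of cells factor through each other. So $G$
with its charges, up to isomorphism, and the set $\cN$, almost surely, depend only on $E$ and
the $\mu_i$. Every homomorphism $\Gamma(h)\to\bR$ extends to $G$. Hence (1) also shows that
$d(h)$ is the dimension of the space of real functions $\op f$ on $\cX$ that vanish on $E$.

\begin{prop}\label{P-2.3}
The following hold almost surely.
\begin{itemize}
\item[(1)] $Z_N(h)=0$ for all $N\notin\cN$.
\item[(2)] If $\Gamma(h)\ne0$, then $\bN\setminus\cN$ is infinite.
\item[(3)] If $d(h)\ge3$, then $\cN$ is finite. If $d(h)\le2$ and {\rm(S)} holds, then $\cN$
is infinite.
\end{itemize}
\end{prop}

\begin{proof}
If $Z_N(h)>0$, the sample splits into $N$ elements of $E$, and these almost surely have
charge zero. This gives (1). If $\Gamma(h)\ne0$, the walk makes infinitely many nonzero
steps, which gives (2).

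Write $\Gamma(h)=\bZ^d\times\Gamma'$ with $\Gamma'$ finite. The possible steps of the
projection of $W_N$ to $\bZ^d$ generate $\bZ^d$. The steps are square integrable by Lemma
\ref{L-2.2}\,(3). Under (S) they have mean zero, by \eqref{F-1.3} applied to each coordinate
or its negative. A walk whose steps generate $\bZ^d$ is transient for $d\ge3$, and is
recurrent for $d\le2$ if its steps are centered and square integrable \cite[\S8]{Sp}. In the
recurrent case, the values of $W_N$ at the return times of the projection form a random
walk on the finite group $\Gamma'$, which visits $0$ infinitely often.
\end{proof}

\section{The variational pressure}

The candidate for the limit of $\frac1N\log Z_N(h)$ is the following quantity. For $n=2$ and
bounded $h$ it is the logarithm of the scaling mean of \cite{BIP}.

\begin{definition}\label{D-3.1}
$P_\var(h):=\inf\{\log\bmu(e^{h+\op f}):f\in L_0\}\in[-\infty,\infty]$.
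\end{definition}

A minimizer solves the multi-marginal Schr\"odinger system, which is treated for bounded
costs in \cite{CL} and for integrable continuous costs in \cite{NW}. We need its solvability
under (C) and (S). We use the theorem of Koml\'os \cite{Ko}: a bounded sequence in $L^1$ of a
finite measure has a subsequence whose Ces\`aro means converge almost everywhere to an
integrable function. It is applied on the disjoint union of the $\cX_i$.

Assume (C). By Lemma \ref{L-2.2}, the space $V:=\{f\in L_0:\op f=0\text{ on }E\}$ is finite
dimensional. Fix a closed complement $V'$ of $V$ in $L_0$. Let $\pi_i$ also denote the
measure $\mu_i(dx)\pi_i(x,dy)$ on $\cX$, and put $\gamma_K:=\sum_i\pi_i+\1_{E^K}\bmu$.

\begin{lemma}\label{L-3.2}
Under {\rm(C)} and {\rm(S)} there is a $K$ such that $\|f\|\le K\gamma_K((\op f)^+)$ for all
$f\in V'$.
\end{lemma}

\begin{proof}
Otherwise there are $f^k\in V'$ with $\|f^k\|=1$ and $\gamma_k((\op f^k)^+)<1/k$. Integrate
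$$
f_i^k(x)\le(\op f^k)^+(x,y)+\sum_{l\ne i}|f_l^k(y_l)|
$$
against $\pi_i(x,dy)$. This gives $\mu_i((f_i^k-2q_i)^+)\le1/k$, so the positive parts
$(f_i^k)^+$ are uniformly integrable.

We show that $f^k\to0$ weakly. Any subsequence has a further subsequence whose Ces\`aro means
$g^m\in V'$ converge almost everywhere to an integrable $g$. The positive parts of $g_i^m$
converge in $L^1$, so Fatou's lemma for the negative parts gives $\mu_i(g_i)\ge0$. Fatou's
lemma on each $E^K$ gives $\op g\le0$ on $E$. By \eqref{F-1.3}, all $\mu_i(g_i)$ vanish and
$g\in V$. By Scheff\'e's lemma the negative parts now converge in $L^1$ too. So $g^m\to g$ in
norm, and $g\in V\cap V'=\{0\}$. Since the first subsequence was arbitrary, $f^k\to0$ weakly.

For fixed $K$ and $i$ we have
$$
\int_{E_x^K}\op f^k(x,y)\,d\mu_{-i}(y)=\mu_{-i}(E_x^K)f_i^k(x)+r_k(x),
$$
where $|r_k|\le1$, and $r_k\to0$ pointwise by weak convergence. It follows that
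$\int\mu_{-i}(E_x^K)f_i^k(x)^+\,d\mu_i(x)\to0$. As $K\to\infty$, $\mu_{-i}(E_x^K)$ increases
to $\mu_{-i}(E_x)>0$. Hence $(f_i^k)^+\to0$ in measure, and therefore in $L^1$. But then
$\|f^k\|=2\sum_i\mu_i((f_i^k)^+)\to0$, a contradiction.
\end{proof}

\begin{prop}\label{P-3.3}
Assume {\rm(C)} and {\rm(S)}.
\begin{itemize}
\item[(1)] $P_\var(h)>-\infty$, and $P_\var(h\wedge k)$ increases to $P_\var(h)$ as
$k\to\infty$.
\item[(2)] If $P_\var(h)<\infty$, there is an $f\in L_0$ such that
$\exp(h+\op f-P_\var(h))\,\bmu$ is a coupling.
\item[(3)] $P_\var(h)=\sup\{\mu(h)-S(\mu\,\|\,\bmu)\}$, the supremum being taken over the
couplings $\mu$ with $S(\mu\,\|\,\bmu)<\infty$ and $\mu(h^-)<\infty$.
\end{itemize}
\end{prop}

\begin{proof}
Let $p:=\lim_kP_\var(h\wedge k)\le P_\var(h)$. For (1) and (2) we may suppose $p<\infty$.
Adding an element of $V$ to $f$ does not change $e^{h\wedge k+\op f}$. So there are
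$f^k\in V'$ such that the integrals $I_k:=\bmu(e^{h\wedge k+\op f^k})$ are finite and tend to
$e^p$.

Let $K$ be as in Lemma \ref{L-3.2}, and let $w$ be the density of one of the $n+1$ summands of
$\gamma_K$. Young's inequality $ws\le e^s+w\log w-w$ gives, on $E$,
$$
w\,(\op f^k)^+\le e^{h\wedge k+\op f^k}+w\log^+w+wh^-.
$$
The last two terms are integrable by Lemma \ref{L-1.4}\,(1). Hence $B:=\sup_k\|f^k\|$ is
finite. Lemma \ref{L-1.4}\,(1) and Jensen's inequality for $\pi_i(x,\cdot)$ then give
$$
I_k\ge\int\frac{\exp(f_i^k-(1+2B)q_i)}{2q_i^{n-1}}\,d\mu_i.
$$
Thus $(f_i^k-\psi_i)^+$ is bounded in $L^2$ for a fixed integrable $\psi_i$, and the
$(f_i^k)^+$ are uniformly integrable.

Along a subsequence the Ces\`aro means of $f^k$ converge almost everywhere to an integrable
$f$, and $\mu_i(f_i)\ge0$ as in the previous proof. Convexity and Fatou's lemma give
$\bmu(e^{h\wedge m+\op f})\le e^p$ for every $m$, so $\bmu(e^{h+\op f})\le e^p$. Centering
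the $f_i$ cannot increase this integral, so we may take $f\in L_0$. Therefore $P_\var(h)=p$
and the infimum is attained at $f$. It is finite because $\bmu(E)>0$. Differentiation at the
minimum shows that $e^{h+\op f}$ is orthogonal to every bounded centered function of one
variable. This proves (1) and (2).

In (3), the inequality $\ge$ follows from the Gibbs inequality
$\mu(h+\op f)-S(\mu\,\|\,\bmu)\le\log\bmu(e^{h+\op f})$. Conversely, apply (2) to $h\wedge k$,
and let $\mu=\rho\bmu$ be the resulting coupling. Since $\log\rho$ is bounded above by an
integrable additive function, $S(\mu\,\|\,\bmu)<\infty$. So $\log\rho$ and $h\wedge k$ belong
to $L^1(\mu)$, and $\mu(h\wedge k)-S(\mu\,\|\,\bmu)=P_\var(h\wedge k)$. Now use (1).
\end{proof}

\section{Estimates for averages over permutations}

The arrays in this section are deterministic, and we often suppress their dependence on $N$.
We begin with the upper bound.

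\begin{prop}\label{P-4.1}
If the arrays $a_N$ are uniformly integrable, then
$$
\limsup_{N\to\infty}\frac1N\log Z(a_N)\le\log\limsup_{N\to\infty}\av{a_N}.
$$
\end{prop}

\begin{proof}
By adding a constant, which is afterwards sent to zero, we may suppose that $a$ is bounded
away from zero. Let $\beta_k(\sigma)$ be the mean of $a$ over the $k^n$ columns that can be
formed from the points in the last $k$ columns of $\sigma$. Revealing the columns of a
uniform table one at a time gives
\begin{equation}\label{F-4.1}
\frac1{(N!)^n}\sum_\sigma\frac{\prod_{t=1}^Na(\sigma(t))}{\prod_{k=1}^N\beta_k(\sigma)}=1.
\end{equation}

Fix $\sigma$ and reorder its columns uniformly at random. The numerator does not change. A
column $u$ meeting exactly $r$ columns of $\sigma$ contributes to $\beta_k$ with probability
at most $(k/N)^r$. At most $n^2N^{n-1}$ columns $u$ have $r<n$. By uniform integrability the
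sum of $a$ over them is at most $\eps_NN^n$, where $\eps_N\to0$ does not depend on $\sigma$.
So the expectation of $\beta_k$ is at most $\av a+\eps_N(N/k)^{n-1}$. Since
$\prod_k\beta_k^{-1}$ is a convex function of $(\beta_k)$, Jensen's inequality and
\eqref{F-4.1} yield
$$
\frac1N\log Z(a)\le\frac1N\sum_{k=1}^N\log\bigl(\av a+\eps_N(N/k)^{n-1}\bigr)
\le\int_0^1\log\bigl(\av a+\eps_Nt^{1-n}\bigr)\,dt.
$$
Dominated convergence finishes the proof.
\end{proof}

For the lower bound we first construct most of a table. For $0\le t<N$ let $m_t(F)$ be the
mean of a function $F$ over the columns disjoint from $\sigma(1),\dots,\sigma(t)$. Given a
positive array $b$ and $0<\eta<1$, put $N_\eta:=\lfloor(1-\eta)N\rfloor$. Choose each of
the first $N_\eta$ columns among those still available, with probability proportional to
$b$, and complete the table uniformly. The law of the resulting table is
\begin{equation}\label{F-4.2}
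Q(\sigma)=\frac1{(N!)^n}\prod_{t=1}^{N_\eta}\frac{b(\sigma(t))}{m_{t-1}(b)}.
\end{equation}

\begin{lemma}\label{L-4.2}
Suppose that $0<b\le M$ and that all marginals of $b$ equal $1$. There is a constant
$C=C(n,M,\eta)$ such that $\bE_Q|m_t(F)-\av F|\le CN^{-1/2}$ for all $t\le N_\eta$ and all
$F:[N]^n\to[-1,1]$.
\end{lemma}

\begin{proof}
Let $D_t$ be the supremum of the left-hand side over $F$, and $D_t'$ the supremum over those
$F$ that depend on a single coordinate. The measure $m_t$ is a product of $n$ uniform
measures, each at most $\eta^{-1}$ times the uniform measure on $[N]$. Replacing the factors
one at a time gives $D_t\le n\eta^{1-n}D_t'$.

If $F$ depends on a single coordinate and $t<N_\eta$, then
$$
m_{t+1}(F)-m_t(F)=\frac{m_t(F)-F(\sigma(t+1))}{N-t-1}.
$$
The conditional mean of the numerator is $m_t(F)-m_t(bF)/m_t(b)$. Since $\av{bF}=\av F$ and
$\av b=1$, its absolute value is at most
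$$
|m_t(F)-\av F|+|m_t(bF)-\av{bF}|+|m_t(b)-\av b|,
$$
which has expectation at most $3MD_t$. The conditionally centered increments are orthogonal
and have variance at most $(\eta N)^{-2}$. Hence
$$
D_t'\le\frac1{\eta\sqrt N}+\frac{3M}{\eta N}\sum_{s<t}D_s,
$$
and the discrete Gronwall inequality applies.
\end{proof}

Suppose now that, for each $N$ in an infinite set of integers, we are given an array $a$, a
function $q$ from the points to $[N]$, a \emph{charge} for each point with values in a fixed
abelian group, and a division of the points into \emph{ordinary} and \emph{exceptional} ones.
The charge of a set of points is the sum of their charges. A column is ordinary if all its
points are.

A \emph{neutral tuple} is a nonempty tuple of disjoint ordinary columns with total charge
zero. An \emph{$(r,K)$-absorber} for a neutral $m$-tuple is an $r$-tuple of columns,
disjoint from one another and from the given ones, with two properties. Each of its columns
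satisfies $|\log a|\le K$, and the points of all $m+r$ columns can be regrouped into $m+r$
columns satisfying $|\log a|\le K$.

\begin{prop}\label{P-4.3}
Assume the following for large $N$ in the given set.
\begin{itemize}
\item[(a)] The arrays $a$ are uniformly integrable, and $\av{|a^{(i)}-1|}\to0$ for each $i$.
\item[(b)] The functions $q$ are uniformly integrable, and $\log a(u)\le\sum_{x\in u}q(x)$
for all $u$. For each point $x$, independent uniform $q(x)$-element subsets of the other
rows contain, with probability at least $1/2$, the other points of a column $u\ni x$ with
$a(u)\ge e^{-q(x)}$.
\item[(c)] The sum of $q$ over the exceptional points is at most $N/(8n)$. On ordinary
points, $q$ is bounded and the charges lie in a finite set, both independently of $N$. The
set of all points has charge zero, and so does each column with $a>0$.
\item[(d)] For each $m_0$ there are $r,K\in\bN$ and $\delta\in(0,1]$ such that, for large $N$,
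every neutral tuple of length at most $m_0$ has at least $\delta N^{nr}$ $(r,K)$-absorbers.
\end{itemize}
Then $\liminf\frac1N\log Z(a)\ge0$ along the given set.
\end{prop}

\begin{proof}
The charges of ordinary columns lie in a fixed finite set. By Dickson's lemma (antichains in
$\bZ_+^k$ are finite), this set has only finitely many minimal nonempty multisets with sum
zero. Let $m_0\ge1$ bound their number and their sizes. Any $k\ge1$ disjoint ordinary
columns with total charge zero split into groups whose charges form such multisets. One
multiset, say of size $m$, occurs at least $k/m_0^2$ times. Choosing each of its $m$ entries
from any of these groups, we find that
\begin{equation}\label{F-4.3}
\text{the $k$ columns yield at least $(k/m_0^2)^m$ neutral $m$-tuples, for some $m\le m_0$.}
\end{equation}
From now on neutral tuples have length at most $m_0$. Take $r,K,\delta$ from (d), and enlarge
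$K$ so that $q\le K$ on ordinary points. Let $0<\eta<1/8$.

\emph{Step 1: a table with few defects.}\enspace For $L\ge2$ put
$$
a'(u):=\frac{(1-1/L)(a(u)\wedge L)}{\prod_i\max\{1,a^{(i)}(u_i)\}},\qquad
\theta_i:=1-a'^{(i)},\qquad\tau:=1-\av{a'}.
$$
Then $1/L\le\theta_i\le1$ and $\av{\theta_i}=\tau$. As in the rounding procedure of
\cite{AWR}, put
$$
z(u):=\tau^{1-n}\prod_i\theta_i(u_i),\qquad b:=a'+z.
$$
All marginals of $b$ equal $1$, and $L^{-n}\le b\le2L^n$. Moreover
$$
\av{a-a'}\le\av{(a-L)^+}+\av a/L+L\sum_i\av{|a^{(i)}-1|}.
$$
By (a) we can therefore fix $L$ so that, for large $N$, we have $\tau\le1/2$ and
$2\tau\log(2\tau^{1-n})\le\eta$.

Call a column \emph{bad} if $z>a'$, and \emph{good} otherwise. Put $g:=\log(b/a')$ on good
columns and $g:=\log(2\tau^{1-n})\ge1$ on bad ones. On good columns $b\le e^ga$ and
$bg\le2z$. On bad columns $b\le2z\le e^g$. Hence $\av{bg}\le\eta$. Also $g$ is nonnegative
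and bounded independently of $N$. Let $Q$ be given by \eqref{F-4.2}, and put
$$
Y:=\sum_{t=1}^{N_\eta}\bigl(g(\sigma(t))+|\log m_{t-1}(b)|\bigr).
$$
The conditional mean of $g(\sigma(t))$ is $m_{t-1}(bg)/m_{t-1}(b)$. So Lemma \ref{L-4.2}
gives $\bE_QY\le\eta N+O(\sqrt N)$, and $Q(Y\le2\eta N)\ge1/2-o(1)$. Let $J(\sigma)$ consist
of the positions that exceed $N_\eta$ or carry a bad column. If $Y\le2\eta N$ and $N$ is
large, then
\begin{equation}\label{F-4.4}
|J(\sigma)|\le4\eta N,\qquad
Q(\sigma)\le\frac{e^{2\eta N}}{(N!)^n}\prod_{t\notin J(\sigma)}a(\sigma(t)).
\end{equation}

\emph{Step 2: absorbers in the table.}\enspace Put $B:=\lfloor\delta N/(4nr^2)\rfloor$, and
divide the first $rB\le N_\eta$ positions into $B$ consecutive \emph{blocks} of length $r$.
Fix a neutral tuple and condition on the columns preceding a block. At most
$nr^2BN^{nr-1}\le\delta N^{nr}/4$ of its absorbers contain a point already used. By (a), only
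$o(N^{nr})$ contain a point $(i,j)$ with $a^{(i)}(j)>2$. Each column of any other absorber has
$b\ge2^{-n-1}e^{-K}$, and an available column is chosen with probability at least $b/N^n$.
So the block carries an absorber with conditional probability at least $2\kappa$, where
$$
\kappa:=\frac\delta4\bigl(2^{-n-1}e^{-K}\bigr)^r
$$
does not depend on $\eta$. By comparison with a binomial variable, the probability that fewer
than $\kappa B$ blocks do so is at most $e^{-2\kappa^2B}$.

Let $\cT$ be the set of tables with $Y\le2\eta N$ in which every neutral tuple has at least
$\kappa B$ absorbing blocks. There are only polynomially many neutral tuples, so
$Q(\cT)\ge1/3$ for large $N$.

\emph{Step 3: random repair.}\enspace A \emph{state} $(\sigma,J,J^*)$ consists of a table and
two disjoint sets of positions. Its \emph{weight} is $\prod_{t\notin J\cup J^*}a(\sigma(t))$.
We run the following process until $J=J^*=\emptyset$. All random choices are uniform and
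independent.
\begin{itemize}
\item If $J\ne\emptyset$, let $t:=\min J$ and choose $i\in\{0,\dots,n\}$. If $i=0$, move $t$
from $J$ to $J^*$. If $i\ge1$, choose $t_l\in[N]$ for each $l\ne i$, and exchange
$\sigma_l(t)$ with $\sigma_l(t_l)$. Then put all $t_l$ in $J$, remove them from $J^*$, and
remove $t$ from $J$.
\item If $J=\emptyset$, choose $m\in[m_0]$, positions $t_1,\dots,t_m\in J^*$ and a block.
Permute each row at random within the union of these positions and the block. Then remove
$t_1,\dots,t_m$ from $J^*$.
\end{itemize}
Let $\Phi(\sigma,J,J^*)$ be the expected final weight, counted as zero if the process never
stops. The choices do not depend on $\sigma$, and each terminating sequence of choices acts
as a bijection of $S_N^n$. Therefore
\begin{equation}\label{F-4.5}
\frac1{(N!)^n}\sum_\sigma\Phi(\sigma,J,\emptyset)\le Z(a)\qquad\text{for every $J$}.
\end{equation}

Let the \emph{load} $\ell(u)$ be the sum of $q$ over the exceptional points of $u$, and put
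$$
\Lambda:=2|J|+|J^*|+4n\sum_{t\in J}\ell(\sigma(t)).
$$
Call a state \emph{sound} if its weight is positive, its columns in $J^*$ are ordinary, and
every neutral tuple has at least $\kappa B/2+n\Lambda$ absorbing blocks disjoint from
$J\cup J^*$.

We claim that there is a constant $C$, independent of $\eta$ and $N$, with the following
property. For each sound state with $\Lambda>0$ there is an integer $s\ge1$ such that, with
probability at least $e^{-Cs}$, the next state is sound, $\Lambda$ falls by at least $s$, and
the weight is multiplied by at least $e^{-Cs}$. A move affects at most $n$ of the blocks
disjoint from $J\cup J^*$, so the requirement on blocks persists whenever $\Lambda$ falls.
There are three cases.

First let $J\ne\emptyset$ and let $\sigma(t)$ be ordinary. Then the choice $i=0$ works, with
$s=1$.

Next let $\sigma(t)$ contain an exceptional point $x$, in row $i$, and put $s:=q(x)$. Take
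random subsets as in (b). For each of their points consider the load of the column of $\sigma$
containing it. By (c) the sum of these loads has mean at most $s/8$, so it exceeds $s/2$ with
probability at most $1/4$. Hence, with probability at least $1/4$, the subsets supply a column
$u\ni x$ such that
$$
a(u)\ge e^{-s},\qquad\sum_{l\ne i}\ell(\sigma(t_l))\le s/2,
\quad\text{where $t_l:=\sigma_l^{-1}(u_l)$}.
$$
A given $u\ni x$ is supplied with probability $(s/N)^{n-1}$. So there are at least
$\frac14(N/s)^{n-1}$ such columns, and the move creates one at position $t$ with probability
at least $s^{1-n}/(4n+4)$. No $t_l$ equals $t$, since $\ell(\sigma(t))\ge s$. The total load
in $J$ falls by at least $s/2$, while $2|J|+|J^*|$ rises by at most $2n-4$. Thus $\Lambda$
falls by at least $2ns-2n+4\ge s$. Each column that is broken up has $\log a\le nK+\ell$ by
(b). So the weight is multiplied by at least $\exp(-n^2K-3s/2)$.

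Finally let $J=\emptyset$. Since the weight is positive, (c) shows that the columns in $J^*$
have total charge zero. By \eqref{F-4.3}, the chosen positions carry a neutral tuple with
probability at least $m_0^{-2m_0-1}$. The chosen block then absorbs it and avoids $J^*$ with
probability at least $\kappa/2$. The required regrouping occurs with probability at least
$((m_0+r)!)^{-n}$, and multiplies the weight by at least $e^{-K(m_0+2r)}$. So the claim holds
with $s=1$.

Induction on $\Lambda$ now gives, for every sound state,
\begin{equation}\label{F-4.6}
\Phi(\sigma,J,J^*)\ge e^{-2C\Lambda}\prod_{t\notin J\cup J^*}a(\sigma(t)).
\end{equation}

\emph{Step 4: summation.}\enspace By \eqref{F-4.4} and the uniform integrability of $q$, there
is an $\omega(\eta)$, tending to zero with $\eta$, such that for large $N$ all states
$(\sigma,J(\sigma),\emptyset)$ with $\sigma\in\cT$ have $\Lambda\le\omega(\eta)N$. Since
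$\kappa$ and $B$ do not depend on $\eta$, these states are sound when $\eta$ is small. By
\eqref{F-4.4}--\eqref{F-4.6},
$$
\frac13\le Q(\cT)\le e^{(2\eta+2C\omega(\eta))N}\,Z(a)\sum_{k\le4\eta N}\binom Nk.
$$
Take logarithms, divide by $N$, and let first $N\to\infty$ and then $\eta\searrow0$.
\end{proof}

\section{The value and the existence of the mutual pressure}

To apply Proposition \ref{P-4.3} to samples, we first construct absorbers in $\cX$.

\begin{lemma}\label{L-5.1}
Assume {\rm(C)}, and fix finitely many cells and an integer $m_0$. There are $r,K\in\bN$ and
$\delta>0$ with the following property. Let $v\in\cX^m$, $1\le m\le m_0$, have all its
coordinates in these cells and have total charge zero. Then the set of $z\in(E^K)^r$ such
that the coordinates of $(v,z)$ can be regrouped into $m+r$ elements of $E^K$ has
$\bmu^{\otimes r}$-measure at least $\delta$.
\end{lemma}

\begin{proof}
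We may increase $K$, and we may increase $r$ by appending elements of $E^K$. So it suffices
to treat $v\in A^1\times\dots\times A^m$ for fixed boxes $A^s$. By the definition of $G$,
there are active boxes $B^1,\dots,B^k$ and $C^1,\dots,C^{m+k}$ such that each cell occurs
equally often in the lists $A^1,\dots,A^m,B^1,\dots,B^k$ and $C^1,\dots,C^{m+k}$. Fix a pairing
of these occurrences. Take $K$ at least $k_A$ for all cells $A$ involved, and so large that all
$B^t$ and $C^t$ meet $E^K$ in sets of positive measure.

Choose $z^t\in B^t\cap E^K$ and $w^t\in C^t\cap E^K$. Each coordinate $x$ of
$(v,z^1,\dots,z^k)$ is paired with a coordinate $x'$ of $(w^1,\dots,w^{m+k})$ in the same
cell. For each such pair choose $y_x\in E_x^K\cap E_{x'}^K$. The $z^t$ and the $(x',y_x)$ form
an element of $(E^K)^r$, where $r=k+n(m+k)$. Together with $v$ they can be regrouped into the
$w^t$ and the $(x,y_x)$. The map from the choices to this $r$-tuple only permutes
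coordinates. By \eqref{F-2.1}, its image has measure at least
$$
(2K)^{-n(m+k)}\prod_t\bmu(B^t\cap E^K)\prod_t\bmu(C^t\cap E^K),
$$
which is positive and independent of $v$.
\end{proof}

\begin{lemma}\label{L-5.2}
Suppose that $h$ satisfies {\rm(C)}, that $e^h\bmu$ is a coupling, and that $h\le\op f$ with
integrable $f_i\ge0$. Almost surely, if $\cN$ is infinite, then
$\liminf_{N\in\cN}\frac1N\log Z_N(h)\ge0$.
\end{lemma}

\begin{proof}
We verify the assumptions of Proposition \ref{P-4.3} for $a(u)=e^{h(\xi_u)}$, giving the
point $(i,j)$ the charge $c_i(\xi_{ij})$. Assumption (a) is Lemma \ref{L-1.2}.

Put $U_{ij}:=T_i(\xi_{ij})+f_i(\xi_{ij})$, which is integrable by (C). Let $\hat U_{ij}$ be its
average over the permutations of the first $N$ samples in each row other than the $i$th, and
put $q(i,j):=\lceil2\hat U_{ij}\rceil$. By convexity and \eqref{F-1.2},
$$
\frac1N\sum_{j=1}^N(\hat U_{ij}-L)^+\le\bE[(U_{i1}-L)^+\,|\,\cF_N]
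\longrightarrow\bE(U_{i1}-L)^+.
$$
So $q$ is almost surely uniformly integrable. In particular $\max q=o(N)$, and $q\le N$ for
large $N$. By Markov's inequality, at least half of the above permutations give
$T_i(\xi_{ij})\le q(i,j)$. This is the assertion on random subsets in (b). Since
$q(i,j)\ge f_i(\xi_{ij})$, the rest of (b) holds too.

Enumerate the cells of each $\cX_i$. Call $(i,j)$ ordinary if $q(i,j)\le K_0$ and $\xi_{ij}$
lies in one of the first $K_0$ cells. By uniform integrability and the strong law, the upper
limit of the proportion of exceptional points tends to zero as $K_0\to\infty$. By uniform
integrability again, (c) holds for a sample-dependent $K_0$ and all large $N\in\cN$.

For (d), fix $K_0$ and $m_0$, and take $r,K,\delta$ from Lemma \ref{L-5.1}. Fix $m\le m_0$
disjoint columns and condition on their sample values, assumed to be as in that lemma.
Consider the $r$-tuples of disjoint columns formed from the other points. The proportion of
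them having the two properties of an absorber has mean at least $\delta$. It changes by at
most $r/(N-m)$ when one sample is changed. By the bounded differences inequality \cite{Mc},
it is below $\delta/2$ with probability at most $\exp(-\delta^2(N-m)/(2nr^2))$. A union bound
and the Borel-Cantelli lemma give (d), with $\delta/3$ in place of $\delta$, almost surely
for all $K_0$ and $m_0$.
\end{proof}

We can now compute the mutual pressure.

\begin{thm}\label{T-5.3}
Every potential $h$ satisfies $P_\sym(h)\le P_\var(h)$. Under {\rm(C)} and {\rm(S)}, the
following hold almost surely.
\begin{itemize}
\item[(1)] If $d(h)\ge3$, then $Z_N(h)=0$ for all large $N$. Thus $P_\sym(h)=-\infty$,
although $P_\var(h)>-\infty$.
\item[(2)] If $d(h)\le2$, then $\cN$ is infinite, $Z_N(h)=0$ for $N\notin\cN$, and
$$
P_\sym(h)=\lim_{N\to\infty,\,N\in\cN}\frac1N\log Z_N(h)=P_\var(h)
=\sup_\mu\{\mu(h)-S(\mu\,\|\,\bmu)\},
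$$
with $\mu$ as in Proposition \ref{P-3.3}\,{\rm(3)}. The value $+\infty$ is allowed.
\item[(3)] $\underline P_\sym(h)=P_\var(h)$ if $\Gamma(h)=0$, and
$\underline P_\sym(h)=-\infty$ otherwise.
\end{itemize}
\end{thm}

\begin{proof}
For $f\in L_0$, the last factor in \eqref{F-1.1} is almost surely $e^{o(N)}$. If $e^{h+\op f}$
is integrable, Lemma \ref{L-1.2} and Proposition \ref{P-4.1} therefore give
$P_\sym(h)\le\log\bmu(e^{h+\op f})$. This proves the first assertion.

Assume (C) and (S), and let $k\in\bN$. By Proposition \ref{P-3.3} there is an $f\in L_0$ such
that
$$
h':=h\wedge k+\op f-P_\var(h\wedge k)
$$
is the logarithm of the density of a coupling. By Lemma \ref{L-1.4}\,(2), $h'$ satisfies the
assumptions of Lemma \ref{L-5.2}. It has the same set $E$ as $h$, and hence the same $\cN$.
If $\cN$ is infinite, Lemma \ref{L-5.2} and \eqref{F-1.1} give
$$
\liminf_{N\in\cN}\frac1N\log Z_N(h)\ge P_\var(h\wedge k).
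$$
Let $k\to\infty$. All assertions follow from Propositions \ref{P-2.3} and \ref{P-3.3}, since
$\cN=\bN$ when $\Gamma(h)=0$.
\end{proof}

For the existence of a finite limit, none of the assumptions can be weakened.

\begin{thm}\label{T-5.4}
For an arbitrary potential $h$ the following are equivalent:
\begin{itemize}
\item[(i)] $P_\sym(h)$ and $\underline P_\sym(h)$ are both finite;
\item[(ii)] $\frac1N\log Z_N(h)$ converges almost surely to a finite limit;
\item[(iii)] {\rm(C)} and {\rm(S)} hold, $\Gamma(h)=0$ and $P_\var(h)<\infty$.
\end{itemize}
The limit is then $P_\var(h)$.
\end{thm}

\begin{proof}
By Theorem \ref{T-5.3}, only (i) $\Rightarrow$ (iii) needs proof. Write $Z_N=Z_N(h)$. By (i)
there is a $C\in\bN$ such that, almost surely, $|\log Z_N|\le CN$ for all large $N$. In
particular $\eps_N:=\bP(|\log Z_N|>CN)\to0$. We first prove (C), say for $i=1$.

For $v=(v_2,\dots,v_n)\in[N]^{n-1}$ put $\xi_v:=(\xi_{2v_2},\dots,\xi_{nv_n})$. Let $Z_N^v$ be
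the average $Z$ for the sample of size $N-1$ obtained by deleting $\xi_{1N}$ and the entries
of $\xi_v$, and let $M_N:=\max_vZ_N^v$. Then
\begin{equation}\label{F-5.1}
Z_N=N^{1-n}\sum_ve^{h(\xi_{1N},\xi_v)}Z_N^v.
\end{equation}
We claim that, for $C':=2nC+n^3$,
\begin{equation}\label{F-5.2}
\bP(M_N>e^{C'N})\longrightarrow0.
\end{equation}

For $y\in\cX_l$ let $\phi(y)$ be the probability that $Z_N<e^{-CN}$ when $\xi_{l1}$ is replaced
by $y$. Call $y$ \emph{safe} if $\phi(y)\le1/2$. We have $\mu_l(\phi)\le\eps_N$. The variables
$\phi(\xi_{lj})-\mu_l(\phi)$, $j\le N$, are projections of the indicator of $\{Z_N<e^{-CN}\}$
onto mutually orthogonal subspaces. So the variance of $\phi$ is at most $\eps_N/N$. By
Chebyshev's inequality, all $\xi_{lj}$ with $l\ge2$ and $j\le N$ are safe with probability
$1-o(1)$.

Condition on these variables and on $\xi_{11},\dots,\xi_{1,N-1}$. Suppose that the former are
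safe and that $Z_N^v>e^{C'N}$ for some $v$. Put $N':=nN-1$. Divide the remaining variables of
the sample of size $N'$, in a fixed way, into groups indexed by $l=2,\dots,n$. The $l$th group
receives $N-1$ variables from row $l$ and $N$ from each other row. Complete it by
$\xi_{lv_l}$. With conditional probability at least $2^{1-n}$, each completed group has
average $Z$ at least $e^{-CN}$. These groups and the sample defining $Z_N^v$ partition the
sample of size $N'$. A uniform table places these $n$ parts in prescribed sets of positions
with probability at least $n^{-nN'}$. On the event just described we thus have
$$
Z_{N'}\ge n^{-nN'}e^{-(n-1)CN}Z_N^v>e^{CN'}.
$$
Hence $\bP(M_N>e^{C'N})\le2^{n-1}\eps_{N'}+o(1)$, which proves \eqref{F-5.2}.

Let $A_N$ be the random set of $x\in\cX_1$ such that $h(x,\xi_v)<-(C+C')N$ for all
$v\in[N]^{n-1}$. If $M_N\le e^{C'N}$ and $\xi_{1N}\in A_N$, then $Z_N<e^{-CN}$ by
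\eqref{F-5.1}. Almost surely this happens only finitely often. Reveal rows $2,\dots,n$ first,
and then $\xi_{11},\xi_{12},\dots$ in order. L\'evy's conditional Borel-Cantelli lemma gives
$$
\Sigma:=\sum_{N\ge2}\1_{\{M_N\le e^{C'N}\}}\,\mu_1(A_N)<\infty\quad\text{almost surely}.
$$
Choose $D$ with $\bP(\Sigma>D)\le1/8$, and put $q(x):=\inf\{N:\bP(x\in A_N)\le1/2\}$. By
\eqref{F-5.2} there is an $N_0\ge2$ such that, whenever $N_0\le N<q(x)$,
$$
\bP\bigl(x\in A_N,\ M_N\le e^{C'N},\ \Sigma\le D\bigr)\ge1/4.
$$
Integrating in $x$ and summing in $N$, we obtain $\sum_{N\ge N_0}\mu_1(q>N)\le4D$. So $q$ is
integrable, and $(C+C')q$ serves as $q_1$ in Lemma \ref{L-1.4}. This proves (C).

Next let $f\in L_0$ and $\op f\le0$ on $E$. For large $N$ we have $Z_N>0$, and hence
$\sum_{j\le N}\sum_if_i(\xi_{ij})\le0$. A random walk with centered integrable steps is
almost surely unbounded above, unless its steps vanish. So $\op f=0$, and (S) holds. Finally,
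Theorem \ref{T-5.3}\,(3) gives $\Gamma(h)=0$ and $P_\var(h)=\underline P_\sym(h)<\infty$.
\end{proof}

\section{Relations of $P_\sym(h)$ with $P(h)$ and with mutual information}

Let $\lambda_i$ be a $\sigma$-finite measure on $\cX_i$, and let $\lambda$ be the product of
the $\lambda_i$. Lebesgue measure gives the continuous case of \cite{HM}, and counting measure
gives the discrete case. Put $P(h):=\log\int e^h\,d\lambda$. When $P(h)$ is finite, the Gibbs
measure is $\mu_h:=e^{h-P(h)}\lambda$. We say that $\mu_i$ has \emph{finite entropy} if
$\mu_i=p_i\lambda_i$ with $\log p_i\in L^1(\mu_i)$, and then $H(\mu_i):=-\mu_i(\log p_i)$. The
conditions (C) and (S) and the group $\Gamma(h)$ still refer to $\mu_1,\dots,\mu_n$.

\begin{thm}\label{T-6.1}
Let $h$ be a potential with finite $P(h)$, and let $\mu_1,\dots,\mu_n$ have finite entropy.
Then
\begin{equation}\label{F-6.1}
P(h)\ge P_\sym(h)+\sum_{i=1}^nH(\mu_i),
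\end{equation}
and equality is possible only if $\mu_1,\dots,\mu_n$ are the marginals of $\mu_h$. Moreover:
\begin{itemize}
\item[(1)] Under {\rm(C)}, equality holds in \eqref{F-6.1} if and only if the $\mu_i$ are the
marginals of $\mu_h$ and $d(h)\le2$.
\item[(2)] $P(h)=\underline P_\sym(h)+\sum_iH(\mu_i)$ if and only if the $\mu_i$ are the
marginals of $\mu_h$, {\rm(C)} holds and $\Gamma(h)=0$.
\item[(3)] If {\rm(C)} and {\rm(S)} hold and $d(h)\le2$, then
$$
P(h)-P_\sym(h)-\sum_{i=1}^nH(\mu_i)=\min\{S(\mu\,\|\,\mu_h):\mu\text{ is a coupling}\},
$$
and the minimizer is unique.
\end{itemize}
\end{thm}

\begin{proof}
Put $p:=P(h)-\sum_iH(\mu_i)$, $f_i^0:=-\log p_i-H(\mu_i)$ and $\cX^+:=\prod_i\{p_i>0\}$. Then
$f^0\in L_0$ and
\begin{equation}\label{F-6.2}
e^{h+\op f^0}\bmu=e^p\,\1_{\cX^+}\mu_h.
\end{equation}
By Theorem \ref{T-5.3}, $P_\sym(h)\le P_\var(h)\le p+\log\mu_h(\cX^+)\le p$. This is
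\eqref{F-6.1}. In the case of equality, $\mu_h(\cX^+)=1$ and $f^0$ attains the infimum in
Definition \ref{D-3.1}. Differentiation as in Proposition \ref{P-3.3} shows that $\mu_h$ is a
coupling.

Conversely, suppose that $\mu_h$ is a coupling. Then $\mu_h(\cX^+)=1$, and $\mu_h$ is
equivalent to $\1_E\bmu$ by \eqref{F-6.2}. Since $\mu_h(\op f)=0$ for $f\in L_0$, condition (S)
holds. By Jensen's inequality,
$$
\log\bmu(e^{h+\op f})=p+\log\mu_h\bigl(e^{\op(f-f^0)}\bigr)\ge p\qquad\text{for $f\in L_0$},
$$
so $P_\var(h)=p$. Now (1) and the sufficiency in (2) follow from Theorem \ref{T-5.3}. If
$\underline P_\sym(h)=p$, then $P_\sym(h)=p$ as well, and Theorem \ref{T-5.4} gives the
necessity in (2).

For (3), let $f$ and the coupling $\mu^*$ be given by Proposition \ref{P-3.3}\,(2). By
\eqref{F-6.2},
$$
\log\frac{d\mu^*}{d\mu_h}=\op(f-f^0)+p-P_\var(h)\qquad\text{on $\cX^+$}.
$$
Hence $S(\mu\,\|\,\mu_h)=S(\mu\,\|\,\mu^*)+p-P_\var(h)$ for every coupling $\mu\ll\mu_h$. It
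remains to apply Theorem \ref{T-5.3}\,(2).
\end{proof}

A bounded potential satisfies (C) and (S) and has $\Gamma(h)=0$. So Theorem \ref{T-6.1}
contains the inequality and the equality criterion of \cite[Theorems 3.2 and 4.4]{HM}, the
case $H(\mu_i)=-\infty$ being trivial there. We also obtain the Legendre transform computed in
\cite[Theorem 3.5]{HM} without any assumption on the marginal entropies. On $[-R,R]^n$ this
consequence also follows from the large deviation principles cited in the Introduction.

\begin{cor}\label{C-6.2}
For arbitrary $\mu_1,\dots,\mu_n$ and every coupling $\mu$,
$$
\sup\{\mu(h)-P_\sym(h):h\text{ bounded and measurable}\}=S(\mu\,\|\,\bmu).
$$
On compact metric spaces the supremum may be restricted to continuous $h$.
\end{cor}

\begin{proof}
For bounded $h$, Theorem \ref{T-5.3} gives
$\mu(h)-S(\mu\,\|\,\bmu)\le P_\sym(h)\le\log\bmu(e^h)$. Combine this with the Donsker-Varadhan
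formula $S(\mu\,\|\,\bmu)=\sup_h\{\mu(h)-\log\bmu(e^h)\}$, which holds for either class of
functions.
\end{proof}

We close with examples of the three kinds of behavior.

\begin{remark}\label{R-6.3}
(1)\enspace If $h>-\infty$ almost everywhere, then (S) holds and every box is active. A finite
limit therefore exists if and only if (C) holds and $P_\var(h)<\infty$. Condition (C) follows
from $h^-\in L^1(\bmu)$, but is much weaker. For instance, let the $\mu_i$ be nonatomic
measures on a Euclidean space, and let $h=-\sum_{i<l}|x_i-x_l|^{-s}$ with any $s>0$. Small
balls have uniformly small measure, so Lemma \ref{L-1.4} applies with constant $q_i$. Since
$h\le0$, the limit exists and is finite.

(2)\enspace Let $n=3$, and let each $\cX_i$ be the same nontrivial finite abelian group $A$,
with $\mu_i$ uniform and $\lambda_i$ the counting measure. Let $h=0$ where $x_1+x_2+x_3=0$, and
$h=-\infty$ elsewhere. If $\op f=0$ on $E$, then the $f_i$ differ by constants from one
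homomorphism of $A$. Hence $\Gamma(h)\cong A$ and $d(h)=0$. Equality holds in \eqref{F-6.1},
but $\underline P_\sym(h)=-\infty$.

(3)\enspace Let each $\mu_i$ be uniform on $[-R,R]$, and divide $[-R,R]$ into $k$ equal
intervals. Let $h=0$ where all $n$ variables lie in the same interval, and $h=-\infty$
elsewhere. Then (C) holds, the $\mu_i$ are the marginals of $\mu_h$, and $d(h)=(n-1)(k-1)$.
Equality holds in \eqref{F-6.1} when $(n-1)(k-1)\le2$, and $P_\sym(h)=-\infty$ in all other
cases. Thus the equality criterion of \cite{HM} does not extend to singular potentials
without the condition on $d(h)$.
\end{remark}

\end{document}
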